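\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bm}
\usepackage[hidelinks]{hyperref}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\conv}{\operatorname{conv}}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Short Proof of Probabilistically Exact Convexification for Banded Quadratics with Indicators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Probabilistically Exact Convexification}
\maketitle

\begin{abstract}
We consider quadratic optimization with indicator variables, a banded matrix, and random linear coefficients. Fattahi and G\'omez recently proved that one second-order cone formulation of polynomial size has the correct optimal value with high probability, for all admissible regularization vectors at once. We give a short, self-contained proof of their theorem. A ball-growing argument replaces the decay estimate for inverses of banded matrices. One induction replaces the separate analyses of local and remote coverage. An interval packing replaces the dynamic program and its network formulation. The proof gives the same size bounds and needs a weaker hypothesis on the mass of the data near zero.
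\end{abstract}

\section{Introduction}
Let $\bm Q\in\R^{n\times n}$ be symmetric and positive definite. The mixed-integer quadratic problem with indicators is
\begin{equation}\label{eq:MIQP}
\min_{(t,\bm x,\bm z)\in\cP}\ t+\bm\alpha^\top\bm x+\bm\beta^\top\bm z,
\end{equation}
where
\[
\cP:=\left\{(t,\bm x,\bm z)\in\R_+\times\R^n\times\{0,1\}^n:\
t\ge\bm x^\top\bm Q\bm x,\ \ x_i=0\text{ whenever }z_i=0\right\}.
\]
When~\eqref{eq:MIQP} is used to estimate a sparse time series, $\bm Q$ is banded, $\bm\alpha$ comes from the observations, and $\bm\beta$ is a tuning parameter. The problem is then solved many times with the same $\bm Q$, so a small description of $\conv(\cP)$ would be valuable.

Such descriptions are known for tridiagonal matrices~\cite{GHL,Liu} and for certain low-rank and tree structures~\cite{Choi}. At bandwidth two the problem is already NP-hard; see the discussion in~\cite{FG}. Fattahi and G\'omez~\cite{FG} therefore asked only for an inner approximation that is exact for most $\bm\alpha$. Their main theorem provides one, of polynomial size, for every fixed bandwidth.

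We show that this theorem follows from three short elementary arguments, none of which relies on an outside result. Section~\ref{sec:def} recalls the definition, and Section~\ref{sec:banded} states the theorem and the three steps. Appendix~\ref{app:proofs} contains the complete proof. Appendix~\ref{app:barrier}, which the proof does not use, recovers the companion statements of~\cite{FG} about barriers.

\section{Probabilistic Exactness}\label{sec:def}
For $\cX\subseteq\cP$, let $h_{\cX}(\bm\alpha,\bm\beta)$ be the infimum of $t+\bm\alpha^\top\bm x+\bm\beta^\top\bm z$ over $\cX$. Call $\cX$ \emph{upward-closed} if it is closed and increasing $t$ never takes a point out of $\cX$.

\begin{definition}[Probabilistically exact approximation~\cite{FG}]
Let $\mu$ be a probability measure on $\R^n$ and let $\Gamma\subseteq\R^n$. A nonempty upward-closed set $\cX\subseteq\cP$ is a \emph{$(\mu,\Gamma,\delta)$-probabilistically exact approximation} of $\cP$ if
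\[
\Pp_{\bm\alpha\sim\mu}\bigl(h_{\cX}(\bm\alpha,\bm\beta)=h_{\cP}(\bm\alpha,\bm\beta)\ \text{ for all }\bm\beta\in\Gamma\bigr)\ge1-\delta .
\]
\end{definition}
A linear function has the same infimum over $\cX$ and over $\conv(\cX)$. On the event above, \eqref{eq:MIQP} thus reduces to a convex problem, and $\conv(\cX)$ is called a \emph{probabilistically exact convexification}.

\section{The Theorem for Banded Structures}\label{sec:banded}
Fix an integer $b\ge1$. We write $[\ell:k]:=\{\ell,\dots,k\}$ and $[n]:=[1:n]$. The \emph{support} of $\bm z$ is $\{i:z_i=1\}$.

\begin{assumption}[Matrix and regularization]\label{ass:det}
We have $Q_{ij}=0$ for $|i-j|>b$, and there are positive constants $\lmin,\lmax,\beta_0$ with
\[
\lmin\bm I\preceq\bm Q\preceq\lmax\bm I,\qquad \Gamma\subseteq\{\zero\}\cup[\beta_0,\infty)^n .
\]
\end{assumption}

\begin{assumption}[Data]\label{ass:data}
The coordinates of $\bm\alpha\sim\mu$ are independent, and there are constants $0\le a<2\sqrt{\lmin\beta_0}$, $p_0\in(0,1]$, $q>0$ and $M_q<\infty$ with
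\[
\Pp(|\alpha_j|\le a)\ge p_0,\qquad \mathbb E|\alpha_j|^q\le M_q\qquad\text{for all }j\in[n].
\]
\end{assumption}

Let $\vartheta_b$ be the positive solution of $\vartheta^{-1}+\dots+\vartheta^{-b}=1$. Then $\vartheta_1=1$, and $3/2<\vartheta_b<2$ for $b\ge2$.

\begin{theorem}[Probabilistic exactness for banded matrices]\label{thm:main}
Under Assumptions~\ref{ass:det} and~\ref{ass:data}, for every $\delta\in(0,1]$ there is a $(\mu,\Gamma,\delta)$-probabilistically exact approximation $\cX$ of $\cP$ whose convex hull is closed and has an exact extended second-order cone programming (SOCP) formulation of size
\begin{equation}\label{eq:size}
\begin{cases}
O\bigl(n\,[1+\log(n/\delta)]^2\bigr),&b=1,\\[1mm]
O\bigl(n\,[1+\log(n/\delta)]\,(n/\delta)^{\gamma_b}\bigr),&b\ge2,
\end{cases}
\qquad\text{where }\gamma_b=\frac{\log\vartheta_b}{c}.
\end{equation}
Size counts scalar variables, linear constraints and total cone dimension. The constant $c>0$ and the implied constants depend only on $b$ and the constants in the two assumptions.
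\end{theorem}

\paragraph{Comparison with existing results.}
Theorem~\ref{thm:main} contains Theorem~1 of Fattahi and G\'omez~\cite{FG}, whose hypotheses on $\mu$ are made precise in their Proposition~1. There, Assumption~\ref{ass:data} is required with a radius $a_g<\lmin\sqrt{\beta_0/(2\lmax)}$. Our range for $a$ is larger and involves neither $b$ nor $\lmax$. Their exponent has the same form $\log(\vartheta_b)/c_{\rm v}$, where $c_{\rm v}$ likewise depends on the bandwidth and the model constants. Their bound for $b\ge2$ carries a further factor $\vartheta_b^b$.

Among deterministic results, Liu et al.~\cite{Liu} and G\'omez et al.~\cite{GHL} describe $\conv(\cP)$ in size $O(n^2)$ for $b=1$. For larger $b$, G\'omez et al.~\cite{GHL} and Bienstock and Chen~\cite{BC} give approximation schemes, and Bhathena et al.~\cite{Bh} give an exact algorithm under a margin condition.

We know of no earlier proof of the theorem other than that of~\cite{FG}, and we keep its overall plan. Large coefficients cover nearby indices, long covered intervals are unlikely, and $b$ consecutive zeros decouple the problem, so it is enough to enumerate patterns of logarithmic length. What changes is the argument at each step.
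\begin{itemize}
\item To locate the support, \cite{FG} combines stationarity with a cited decay bound for inverses of principal submatrices. Lemma~\ref{lem:cover} compares the optimum with one other feasible point.
\item To bound covering probabilities, \cite{FG} selects spaced candidates, separates local from remote coverers, and proves a concentration bound for each kind (Lemmas~4--6 there). Lemma~\ref{lem:tail} is one induction on the length of the interval.
\item To describe the hull, \cite{FG} places a disjunctive formulation on each arc of a network, identifies the result with a dynamic program, and concludes by separation. Proposition~\ref{prop:hull} uses $n$ packing inequalities and exhibits the convex combination directly.
\end{itemize}

\subsection{Key Idea: Working with Clusters}
\begin{definition}[Clusters and components]
A nonempty set $S\subseteq[n]$ is a \emph{cluster} if its successive elements differ by at most $b$. Cutting the support of $\bm z$ wherever successive elements differ by more than $b$ splits it into clusters, the \emph{components} of $\bm z$. For a family $\cF$ of clusters, let
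\[
\cP_{\cF}:=\{(t,\bm x,\bm z)\in\cP:\text{ every component of $\bm z$ belongs to }\cF\}.
\]
\end{definition}
The set $\cP_\cF$ contains the origin. It is upward-closed because it is a finite union of closed epigraphs. We will take $\cX=\cP_{\cF_M}$, where
\begin{equation}\label{eq:FM}
\cF_M:=\{\text{clusters }S:\ \max S-\min S<M\}\cup\{[n]\}
\end{equation}
and $M$ is of order $1+\log(n/\delta)$. The cluster $[n]$ is there for $\bm\beta=\zero$. Sections~\ref{sec:cover} and~\ref{sec:tail} show that, with high probability, optimal components are short for all other $\bm\beta\in\Gamma$. Section~\ref{sec:socp} describes $\conv(\cP_\cF)$ for an arbitrary family $\cF$.

\subsection{Optimal Supports Are Covered}\label{sec:cover}
The following is a variant of the covering in~\cite{FG}.

\begin{definition}[Covered indices]
Given $\eta>0$ and $g>1$, put
\[
D_j:=\bigl\{i\in\Z:\ |\alpha_j|>\max\{a,\ \eta g^{|i-j|}\}\bigr\},\qquad j\in[n].
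\]
An integer, or a set of integers, is \emph{covered} if it lies in $D_1\cup\dots\cup D_n$.
\end{definition}
Each $D_j$ is empty or a finite interval centered at $j$. It depends on $\alpha_j$ alone, and in particular not on $\bm\beta$.

\begin{lemma}[Optimal supports are covered]\label{lem:cover}
Let Assumption~\ref{ass:det} hold and let $0\le a<2\sqrt{\lmin\beta_0}$. There are $\eta>0$ and $g>1$, depending only on $a,b,\lmin,\lmax,\beta_0$, with the following property. For all $\bm\alpha\in\R^n$ and $\bm\beta\in[\beta_0,\infty)^n$, every index within distance $b$ of the support of an optimal solution of~\eqref{eq:MIQP} is covered.
\end{lemma}
The proof grows an interval around the index until the next layer carries little weight, and then switches the interval off. This stopping rule is the ball-growing technique from graph decomposition~\cite{Aw,LR}. The conclusion resembles nondegeneracy estimates for free boundary problems~\cite{AC}.

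The constant $2\sqrt{\lmin\beta_0}$ in the lemma cannot be increased. If $\bm Q=\lmin\bm I$, $\bm\beta=\beta_0\one$ and $\bm\alpha=a\one$ with $a>2\sqrt{\lmin\beta_0}$, then $\bm z=\one$ is optimal and nothing is covered.

\subsection{Long Intervals Are Rarely Covered}\label{sec:tail}
\begin{lemma}[Covering probability]\label{lem:tail}
Let Assumption~\ref{ass:data} hold, and let $\eta>0$ and $g>1$. There is $c>0$, depending only on $\eta,g,p_0,q,M_q$, such that every finite interval $I\subseteq\Z$ satisfies
\[
\Pp(I\text{ is covered})\le e^{-c|I|}.
\]
\end{lemma}
The proof finds the first $D_j$ that contains the left endpoint of $I$. Whatever remains of $I$ can only be covered by later sets, which are independent of those already seen. Renewal arguments of this kind are classical for coverings by one-sided intervals; see Mandelbrot~\cite{Ma} and, for an exponential tail with identically distributed radii, Gallo et al.~\cite[Proposition~1]{Ga}. The infinite product that we use for a single index also appears in~\cite{FG}.

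\subsection{SOCP Representation by Interval Packing}\label{sec:socp}
Define the \emph{padding} of a cluster $S$ as the interval $S^+:=[\min S:\max S+b]\cap[n]$. Clusters are the components of their union exactly when their paddings are pairwise disjoint. Choosing a support therefore amounts to packing intervals.

For each $S\in\cF$, introduce scalars $y_S,t_S$ and a vector $\bm x^S\in\R^S$, regarded as an element of $\R^n$ that vanishes outside $S$. Let $\one_S$ be the indicator vector of $S$, and consider
\begin{subequations}\label{eq:socp}
\begin{align}
&t\ge\sum_{S\in\cF}t_S,\qquad \bm x=\sum_{S\in\cF}\bm x^S,\qquad \bm z=\sum_{S\in\cF}y_S\one_S,\label{eq:link}\\
&(\bm x^S)^\top\bm Q\bm x^S\le t_Sy_S,\qquad t_S\ge0,\quad y_S\ge0&&\forall S\in\cF,\label{eq:cone}\\
&\sum_{S\in\cF:\ i\in S^+}y_S\le1&&\forall i\in[n].\label{eq:pack}
\end{align}
\end{subequations}
Each constraint~\eqref{eq:cone} is a rotated second-order cone constraint of dimension $|S|+2$. Hence~\eqref{eq:socp} has size $O(n+\sum_{S\in\cF}|S|)$.

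\begin{proposition}[Packing formulation]\label{prop:hull}
Under Assumption~\ref{ass:det}, for every family $\cF$ of clusters, the projection of~\eqref{eq:socp} onto $(t,\bm x,\bm z)$ is closed and equals $\conv(\cP_\cF)$.
\end{proposition}
The ingredients are standard: the perspective constraints of disjunctive programming~\cite{CS}, and the integrality of packing problems with interval matrices~\cite{FuGr}. We verify the latter by greedy coloring. Theorem~\ref{thm:main} now follows from a union bound and a count of the clusters in $\cF_M$ (Appendix~\ref{app:main}).

\section*{Declaration of AI Use}
This note, including its proofs, was written by an AI model.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:cover}}
Define $\varepsilon\in(0,\frac12]$ by $a=2(1-2\varepsilon)\sqrt{\lmin\beta_0}$, and let $\sigma:=1+\varepsilon\lmin/\lmax$. Let $(t,\bm x,\bm z)$ be optimal and let $i$ be within distance $b$ of its support. For $r\ge1$, put
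\[
B_r:=\{j\in[n]:|i-j|\le rb\},\qquad E_r:=\sum_{j\in B_r}\bigl(\lmin x_j^2+\beta_0z_j\bigr).
\]
Then $E_1\ge\beta_0$ and $E_r$ is eventually constant. Take the least $r\ge1$ with $E_{r+1}\le\sigma E_r$. By minimality, $E_r\ge\beta_0\sigma^{r-1}$.

Let $\bm u$ and $\bm w$ be the restrictions of $\bm x$ to $B_r$ and to $B_{r+1}\setminus B_r$, extended by zero. The choice of $r$ gives $\lmin\|\bm w\|^2\le(\sigma-1)E_r$, that is, $\lmax\|\bm w\|^2\le\varepsilon E_r$. Setting $x_j=z_j=0$ on $B_r$ cannot lower the objective, and $\bm Q$ does not couple $B_r$ to indices outside $B_{r+1}$. Therefore
\begin{align*}
-\bm\alpha^\top\bm u
&\ge\bm u^\top\bm Q\bm u+2\bm u^\top\bm Q\bm w+\sum_{j\in B_r}\beta_jz_j\\
&=(\bm u+\bm w)^\top\bm Q(\bm u+\bm w)-\bm w^\top\bm Q\bm w+\sum_{j\in B_r}\beta_jz_j\\
&\ge\lmin\|\bm u\|^2-\lmax\|\bm w\|^2+\beta_0\sum_{j\in B_r}z_j\ \ge\ (1-\varepsilon)E_r .
\end{align*}
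In particular, $\sum_{j\in B_r}|\alpha_jx_j|\ge(1-\varepsilon)E_r$.

We have $a|x_j|\le(1-2\varepsilon)(\lmin x_j^2+\beta_0z_j)$, trivially if $z_j=0$ and by the AM--GM inequality if $z_j=1$. So the terms with $|\alpha_j|\le a$ contribute at most $(1-2\varepsilon)E_r$ to the last sum, and the other terms contribute at least $\varepsilon E_r>0$. There are at most $2rb+1$ of them, and each has $|x_j|\le\sqrt{E_r/\lmin}$. Hence some $j\in B_r$ satisfies both $|\alpha_j|>a$ and
\[
|\alpha_j|\ge\frac{\varepsilon\sqrt{\lmin E_r}}{2rb+1}\ge\frac{\varepsilon\sqrt{\lmin\beta_0}\;\sigma^{(r-1)/2}}{2rb+1}>\eta\,\sigma^{r/4}.
\]
Here $\eta>0$ is chosen so that the last inequality holds for all $r\ge1$, which is possible because $\sigma>1$. With $g:=\sigma^{1/(4b)}$ we have $\sigma^{r/4}\ge g^{|i-j|}$, and so $i\in D_j$.\qed

\subsection{Proof of Lemma~\ref{lem:tail}}
By Assumption~\ref{ass:data} and Markov's inequality,
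\[
\Pp(i\in D_j)\le\psi_{|i-j|},\qquad\text{where}\quad\psi_r:=\min\{1-p_0,\ M_q(\eta g^r)^{-q}\}.
\]
The numbers $\psi_r$ are less than one and decay geometrically. By independence, any given integer is therefore uncovered with probability at least $p:=\prod_{d\in\Z}(1-\psi_{|d|})>0$. By dominated convergence, we can fix $c>0$ so small that
\begin{equation}\label{eq:c}
\sum_{r\ge0}(2r+1)\,\psi_r\,\bigl(e^{c(2r+1)}-1\bigr)\le p .
\end{equation}

We use induction on $|I|$, the empty interval being trivial. Let $i:=\min I$. For $j\in[n]$ and $r\ge|i-j|$, consider the event
\[
A_{j,r}:=\bigl\{D_j=[j-r:j+r],\ \text{ and }i\notin D_k\text{ for all }k<j\bigr\}.
\]
These events partition the event that $i$ is covered, so their probabilities sum to at most $1-p$. Moreover, $\Pp(A_{j,r})\le\Pp(j+r\in D_j)\le\psi_r$, and each $r$ occurs with at most $2r+1$ values of $j$.

On $A_{j,r}$, no $D_k$ with $k<j$ extends to the right of $j+r$: being symmetric about $k$, it would then contain $D_j$ and hence $i$. So if $I$ is covered, the interval $I':=\{\ell\in I:\ell>j+r\}$ lies in $\bigcup_{k>j}D_k$. This last event is independent of $A_{j,r}$. Since $|I|-(2r+1)\le|I'|<|I|$, the induction hypothesis bounds its probability by $e^{-c|I|}e^{c(2r+1)}$. Summing and using~\eqref{eq:c},
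\begin{align*}
e^{c|I|}\,\Pp(I\text{ is covered})
&\le\sum_{j,r}\Pp(A_{j,r})+\sum_{j,r}\Pp(A_{j,r})\bigl(e^{c(2r+1)}-1\bigr)\\
&\le(1-p)+p=1.
\end{align*}
This completes the induction.\qed

\subsection{Proof of Proposition~\ref{prop:hull}}
Take $(t,\bm x,\bm z)\in\cP_\cF$. For each component $S$ of $\bm z$, let $y_S=1$, let $\bm x^S$ be the restriction of $\bm x$ to $S$, and let $t_S=(\bm x^S)^\top\bm Q\bm x^S$. Set the remaining variables to zero. Since $\bm Q$ does not couple different components, $\bm x^\top\bm Q\bm x=\sum_St_S$, and~\eqref{eq:socp} holds. The projection is convex, so it contains $\conv(\cP_\cF)$.

Conversely, take a solution of~\eqref{eq:socp}. Go through $\cF$ in nondecreasing order of $\min S$. Assign to $S$ a finite union of half-open intervals $U_S\subseteq[0,1)$ of total length $y_S$, avoiding $U_T$ for every earlier $T$ whose padding meets $S^+$. There is room for this: all those paddings contain $\min S$, so by~\eqref{eq:pack} the sets to be avoided have total length at most $1-y_S$.

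For each $\omega\in[0,1)$, the clusters with $\omega\in U_S$ have disjoint paddings and are thus the components of their union. By~\eqref{eq:cone},
\[
\sum_{S:\ \omega\in U_S}\Bigl(\frac{t_S}{y_S},\ \frac{\bm x^S}{y_S},\ \one_S\Bigr)\in\cP_\cF .
\]
This point takes finitely many values as $\omega$ varies. Since $y_S=0$ forces $\bm x^S=\zero$, its average over $\omega$ is $(t',\bm x,\bm z)$ with $t'=\sum_{S:y_S>0}t_S\le t$. As $\cP_\cF$ is upward-closed, $(t,\bm x,\bm z)\in\conv(\cP_\cF)$.

Finally, the solution set of~\eqref{eq:socp} is closed, and every solution has $0\le y_S\le1$, $0\le t_S\le t$ and $\lmin\|\bm x^S\|^2\le t$. Lifts of a convergent sequence of projected points therefore have a convergent subsequence, so the projection is closed.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Take $\eta,g$ from Lemma~\ref{lem:cover} and then $c$ from Lemma~\ref{lem:tail}. Put $M:=1+\lfloor c^{-1}\log(n/\delta)\rfloor$ and $\cX:=\cP_{\cF_M}$, with $\cF_M$ as in~\eqref{eq:FM}.

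With probability at least $1-ne^{-cM}\ge1-\delta$, no interval of $M$ indices in $[n]$ is covered. Fix such an $\bm\alpha$ and any $\bm\beta\in\Gamma$. Problem~\eqref{eq:MIQP} attains its minimum because $\bm Q\succ0$. If $\bm\beta=\zero$, the minimum is attained with $\bm z=\one$, and hence in $\cX$. Otherwise, let $S$ be a component of an optimal $\bm z$. By Lemma~\ref{lem:cover}, the interval $[\min S:\max S]$ is covered, so $S\in\cF_M$. In both cases $h_\cX(\bm\alpha,\bm\beta)=h_\cP(\bm\alpha,\bm\beta)$.

By Proposition~\ref{prop:hull}, it remains to bound $\sum_{S\in\cF_M}|S|$. A cluster with $\max S-\min S=k$ is determined by $\min S$ and an ordered list of gaps from $[b]$ that sum to $k$. The number $N_k$ of such lists satisfies $N_0=1$ and $N_k=N_{k-1}+\dots+N_{k-b}$ for $k\ge1$, where terms with negative index are zero. Induction gives $N_k\le\vartheta_b^k$, and so
\begin{equation}\label{eq:count}
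\sum_{S\in\cF_M}|S|\le n+nM\sum_{k=0}^{M-1}\vartheta_b^k\le
\begin{cases}n+nM^2,&b=1,\\ n+2nM\vartheta_b^M,&b\ge2.\end{cases}
\end{equation}
Since $M\le1+c^{-1}\log(n/\delta)$ and $\vartheta_b^M\le2(n/\delta)^{\gamma_b}$, this proves~\eqref{eq:size}.\qed

\section{Recovering the Statements about Barriers}\label{app:barrier}
Fattahi and G\'omez also state their results for a particular set $\cP_{M,b}$ and under an abstract condition on $\mu$. We record how these versions are obtained. As in~\cite{FG}, let Assumption~\ref{ass:det} hold with $\kappa:=\lmax/\lmin>1$, and put
\[
\rho:=\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^{1/b},\qquad
\tau_b:=\lmin\rho^{b-1}\sqrt{\frac{\beta_0}{2\lmax}},\qquad
W_i:=\sum_{j=1}^n\rho^{|i-j|}|\alpha_j|.
\]
An index $i\in[n-b+1]$ is a \emph{barrier} if $W_i\le\tau_b$. A measure has the \emph{$(C_{\rm v},c_{\rm v})$-barrier-free property} if each interval $I\subseteq[n-b+1]$ lacks a barrier with probability at most $C_{\rm v}e^{-c_{\rm v}|I|}$. For $M\ge b$, the set $\cP_{M,b}\subseteq\cP$ allows those $\bm z$ that have $b$ consecutive zeros in every window of $M$ indices, and also $\bm z=\one$ if $\zero\in\Gamma$.

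\paragraph{Product measures \cite[Proposition~1]{FG}.}
Let $1<g<1/\rho$, and let Assumption~\ref{ass:data} hold with $a=a_g:=\tau_b(1-\rho g)/(1+\rho g)$. Take $\eta=a_g$. Every uncovered $i$ has $W_i\le a_g\sum_{d\in\Z}(\rho g)^{|d|}=\tau_b$. Lemma~\ref{lem:tail} thus gives the barrier-free property with $C_{\rm v}=1$.

\paragraph{The hull of $\cP_{M,b}$ \cite[Theorem~3]{FG}.}
A window of $M\ge b$ indices lacks $b$ consecutive zeros exactly when it lies in $[\min S-b+1:\max S+b-1]\cap[n]$ for some component $S$. Hence $\cP_{M,b}=\cP_\cF$, where $\cF$ consists of the clusters for which this interval has fewer than $M$ elements, together with $[n]$ if $\zero\in\Gamma$. Since $\cF\subseteq\cF_M$, Proposition~\ref{prop:hull} and~\eqref{eq:count} give an exact formulation of $\conv(\cP_{M,b})$. Its size is $O(nM^2)$ for $b=1$ and $O(nM\vartheta_b^M)$ for $b\ge2$.

\paragraph{General barrier-free measures \cite[Theorem~2]{FG}.}
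This hypothesis is phrased in terms of the decay rate $\rho$, so here we follow the argument of~\cite{FG}. By~\cite{DMS}, a symmetric matrix $\bm A$ with spectrum in $[\lmin,\lmax]$ and $A_{jk}=0$ for $|j-k|>b$ satisfies $|(\bm A^{-1})_{jk}|\le2\rho^{|j-k|}/\lmin$.

Take an optimal solution for some $\bm\beta\in[\beta_0,\infty)^n$. Let $\bm A$ agree with $\bm Q$ on pairs of indices in its support, and with $\lmin\bm I$ elsewhere. Then $\bm x=-\frac12\bm A^{-1}(\alpha_jz_j)_{j\in[n]}$, so $|x_k|\le W_k/\lmin$. If $i$ is a barrier and $k\in[i:i+b-1]$, then $W_k\le\rho^{1-b}\tau_b$, and thus $x_k^2\le\beta_0/(2\lmax)$. If $z_k$ were $1$, switching off coordinate $k$ would change the objective by $Q_{kk}x_k^2-\beta_k<0$. So every barrier starts $b$ consecutive zeros. A union bound over the windows shows that $\cP_{M,b}$ is $(\mu,\Gamma,\delta)$-probabilistically exact whenever $nC_{\rm v}e^{-c_{\rm v}(M-b+1)}\le\delta$.

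\end{document}
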